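\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[round,semicolon,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\ttd}{\mathrm{ttd}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\spl}{\mathrm{split}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Balancing and Shortening a Curriculum of Required Courses:\\ Exact Approximation Thresholds under the Layered-Graph Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

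\begin{document}
\maketitle

\begin{abstract}
We study how well a curriculum can be planned in polynomial time when all its courses are required. For conjunctive prerequisites our lower bounds assume the layered-graph hypothesis of Bazzi and Norouzi-Fard, and our algorithms are unconditional. For every fixed number $B$ of terms and every fixed norm of the term workloads, we prove that the approximation threshold equals the integrality gap of the time-indexed relaxation with divisible courses. This holds with any fixed number of workload measures and with term offerings. We evaluate the gap for the peak credit load, the objective of the balanced academic curriculum problem, at every $B$ when offerings are unrestricted. With $k=\lceil\sqrt B\rceil$ and $e=k^2-B$, it is $k-1+1/(e+1)$ if $e<k$ and $k-1$ otherwise; for eight terms it is $5/2$. For time to degree, which is bin packing with strict precedence constraints, the threshold is $2.691\ldots$, one plus the harmonic constant of bin packing. When disjunctive prerequisites are allowed, our lower bounds are NP-hardness results that need no hypothesis. The threshold for the peak load then rises to $B$, the threshold for time to degree remains $2.691\ldots$, and for unit credits with fixed capacity $\kappa$ it is $2-1/\kappa$.
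\end{abstract}

\section{Introduction}\label{sec:intro}

A degree plan trades the number of terms against the work placed in each. \citet{turaev2026} formalize this setting and show that time to degree is polynomial without a per-term capacity and strongly NP-hard with one. From a corpus of university catalogs they conclude that capacity is the constraint that matters in practice.

NP-hardness leaves open what a planning tool can guarantee, and the question has two forms. One may fix the capacity and minimize the number of terms. One may also fix the number of terms, commonly eight, and distribute the work as evenly as possible. The hardness proof of \citeauthor{turaev2026} uses bin packing without prerequisites, where the first form has an asymptotic approximation scheme and the second has an approximation scheme. It therefore says little about the cost of prerequisites and capacity together.

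We determine that cost for curricula in which every course must be taken. This class contains the conjunctive, mandatory fragment of \citeauthor{turaev2026}, after restriction to the prerequisite closure of the target set. The lower bounds for conjunctive curricula in (1)--(3) below assume the layered-graph hypothesis of \citet{bn2015}, stated as Hypothesis~\ref{hyp}. The algorithms, and the lower bounds in (4), do not.

\begin{enumerate}[label=(\arabic*),nosep,leftmargin=2.2em]
\item For conjunctive curricula with a fixed number $B$ of terms, one rounding scheme for the time-indexed relaxation comes within any $\eps>0$ of the best possible ratio, for every fixed norm of the term workloads (Theorem~\ref{thm:generic}).
\item For the peak credit load we compute this ratio in closed form at every $B$ (Theorem~\ref{thm:peak}). It differs from $\sqrt B$ by less than one, and it is $5/2$ for eight terms.
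\item For time to degree the best ratio is $2.691\ldots$ (Theorems~\ref{thm:timealg} and~\ref{thm:timehard}). For unit credits, with the capacity in the input, the promise of a plan with $B\ge3$ terms lets us find one with $2B-2$ terms, while $2B-3$ is hard (Proposition~\ref{prop:terms}).
\item With disjunctive prerequisites it is NP-hard to beat the ratio $B$ for the peak load, which every plan achieves. It is also NP-hard to beat $2.691\ldots$ for time to degree, and to beat $2-1/\kappa$ for unit credits and any fixed capacity $\kappa\ge2$ (Theorems~\ref{thm:orpeak} and~\ref{thm:ortime}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} states the reference problems, and Section~\ref{sec:model} defines the model and its relaxations. Section~\ref{sec:generic} treats general balance objectives and Section~\ref{sec:peak} the peak load. Section~\ref{sec:time} treats time to degree, Section~\ref{sec:or} adds disjunction, and Section~\ref{sec:conclusion} concludes.

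\section{Related work}\label{sec:related}

\paragraph{Curriculum balancing and resource leveling.} Minimizing the peak term load under prerequisites is the core of the balanced academic curriculum problem \citep{castro2001}. We do not include that benchmark's side constraints, such as minimum loads and course counts. In project scheduling the same question is resource leveling or resource availability under a deadline \citep{demeulemeester1995}; \citet{bendotti2024} study the exact complexity of unit-time variants. We know of no earlier determination of the approximation threshold as a function of the horizon.

\paragraph{Scheduling under precedence.} Deciding whether unit jobs fit into three time steps is NP-complete \citep{lenstra1978}. \citet{svensson2011} proved that the factor two for makespan is optimal under the variant of the Unique Games Conjecture introduced by \citet{bk2009}. \citet{bn2015} isolated a multilayer form of the underlying gap as a hypothesis. The use of such graphs to hide a pipelined schedule comes from this line of work, as does the alternation of independent jobs with chains in Section~\ref{sec:time}. A recent preprint gives a reduction from \textsc{3-Sat} to a layered gap problem of this type \citep[Lemma~15]{moldable2027}. We do not rely on it, and we keep the hypothesis explicit. For a fixed number of machines, unit jobs with conjunctive precedence can be scheduled optimally in polynomial time \citep{coffman1972,openai2026,jansen2026}.

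\paragraph{Optimality of relaxations.} \citet{rs2009} round a relaxation by merging variables with similar fractional values and solving the resulting constant-size instance. \citet{kmtv2011} match such a rounding with Unique Games hardness for covering and packing problems. Section~\ref{sec:generic} follows this pattern. Here the objective is a nonlinear function of global loads, and the matching quantity is a gap in which a merged class may be divided among terms.

\paragraph{Packing with precedence.} \citet{ggjy1976} obtained the ratio $2.7$ for bin packing with strict precedence constraints. The constant $1.691\ldots$ and its extremal item sizes are classical in bin packing \citep{leelee1985}, and the weight function we use is that of \citet{gw1993}. Our improvement of the upper bound is small; its purpose is to meet the lower bound. For unit credits and AND/OR precedence the upper bound $2-1/\kappa$ is due to \citet{gl1995}.

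\section{Preliminaries: notation and notions}\label{sec:prelim}

We write $[B]=\{1,\dots,B\}$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries of a vector or matrix. A minimization problem has \emph{threshold} $\rho$ if it has a polynomial-time $(\rho+\eps)$-approximation for every fixed $\eps>0$, and approximation within any fixed factor in $[1,\rho)$ is NP-hard.

\subsection{Reference problems}

\begin{definition}[\textsc{Layered}$(p,Q,\delta)$]\label{def:layered}
The input is a digraph with layers $U_1,\dots,U_p$ of $N$ vertices each, in which every arc goes from a layer to the next. The task is to distinguish the following cases.
\begin{itemize}[nosep]
\item \emph{Yes.} There is a labeling $\lambda$ of the vertices by $[Q]$ that is nondecreasing along arcs, with every label used at least $(1-\delta)N/Q$ times in every layer.
\item \emph{No.} Any two sets of at least $\delta N$ vertices in consecutive layers are joined by an arc.
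\end{itemize}
\end{definition}

\begin{hypothesis}[Layered-graph hypothesis \citep{bn2015}]\label{hyp}
\textsc{Layered}$(p,Q,\delta)$ is NP-hard for all fixed integers $p,Q\ge2$ and all sufficiently small fixed $\delta>0$.
\end{hypothesis}

\begin{proposition}[Gap for hypergraph covers \citep{dgkr2005}]\label{fact:cover}
For every fixed $\delta\in(0,1/2)$ it is NP-hard to distinguish $N$-vertex hypergraphs with a vertex cover of size at most $\delta N$ from those in which every vertex cover has size at least $(1-\delta)N$.
\end{proposition}

This is the gap established by \citeauthor{dgkr2005} for a sufficiently large constant uniformity, with vertex weights replaced by duplicates. In both reference problems we may assume that $N$ exceeds any given constant.

\subsection{The harmonic constant}

Sylvester's sequence is given by $\sigma_1=2$ and $\sigma_{i+1}=\sigma_i(\sigma_i-1)+1$. By induction,
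\[
\sigma_{s+1}-1=\sigma_1\cdots\sigma_s,\qquad \sum_{i\le s}\frac1{\sigma_i}=1-\frac1{\sigma_{s+1}-1}.
\]
The \emph{harmonic constant} is $\Pi_\infty=\sum_{i\ge1}1/(\sigma_i-1)=1.69103\ldots$. The two identities give the following.

\begin{observation}\label{obs:sylvester}
For integers $s,m\ge1$ let $\kappa=(m+s)(\sigma_{s+1}-1)$ and $w_i=\kappa/\sigma_i+1$ for $i\in[s]$. These are integers with $m+w_1+\dots+w_s=\kappa$ and $\lfloor\kappa/w_i\rfloor\le\sigma_i-1$.
\end{observation}

\section{The model}\label{sec:model}

\begin{definition}[Curriculum and plan]
A \emph{curriculum} consists of a finite set $V$ of courses, positive integer credits $w(v)$, and a family of nonempty \emph{clauses} $A\subseteq V$ for each course. The digraph with an arc $(u,v)$ whenever $u$ lies in a clause of $v$ must be acyclic. The curriculum is \emph{conjunctive} if all clauses are singletons. A \emph{$B$-term plan} is a map $f:V\to[B]$ such that every clause of every $v$ contains some $u$ with $f(u)<f(v)$. Its \emph{profile} $L(f)$ has entries $L_t(f)=\sum_{f(v)=t}w(v)$, and its \emph{peak} is $\max_tL_t(f)$.
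\end{definition}

Thus every course is required throughout the paper. Empty terms are allowed.

\begin{problem}[\textsc{Time-to-Degree}]
Given a curriculum and an integer capacity $\kappa\ge\max_vw(v)$, find a plan of peak at most $\kappa$ with the fewest terms. The optimum is denoted by $\ttd$.
\end{problem}

\begin{problem}[\textsc{Peak}$_B$]
Given a curriculum that has a $B$-term plan, find a $B$-term plan of least peak.
\end{problem}

For conjunctive curricula we consider a more general problem. Fix integers $B,D\ge1$, a norm $\Phi$ on $\mathbb R^{B\times D}$, and a family $\mathcal O$ of subsets of $[B]$ with $[B]\in\mathcal O$.

\begin{problem}[\textsc{Balance}$(\Phi,\mathcal O)$]
An instance $I$ is an acyclic digraph of courses, each with a workload vector $w(v)\in\mathbb Q_{\ge0}^D$ and an offering set $O(v)\in\mathcal O$. A plan must satisfy $f(v)\in O(v)$ for every course and $f(u)<f(v)$ for every arc. We assume that a plan exists and that some workload is nonzero. Minimize $\Phi(L(f))$; the optimum is $\opt(I)$.
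\end{problem}

\begin{definition}[Fractional and split plans]
A \emph{fractional plan} $x$ gives each course a probability distribution $x_v$ on $O(v)$, whose cumulative sums $X_v(t)=\sum_{s\le t}x_v(s)$ satisfy
\begin{equation}\label{eq:lp}
X_v(t+1)\le X_u(t)\qquad\text{for every arc $(u,v)$ and $0\le t<B$}.
\end{equation}
Its profile has entries $L_t(x)=\sum_vx_v(t)w(v)$. It is a \emph{split plan} if $\max\supp x_u<\min\supp x_v$ for every arc $(u,v)$. Let $\fr(I)$ and $\spl(I)$ be the minima of $\Phi(L(x))$ over fractional and split plans, and put
\[
\Gamma(\Phi,\mathcal O)=\sup_I\ \spl(I)/\fr(I).
\]
\end{definition}

The fractional plans form the usual time-indexed relaxation. In a split plan a course may be spread over several terms, but it must be finished before a successor starts. So $\Gamma$ is the integrality gap with the indivisibility of single courses set aside.

We have $\fr\le\spl\le\opt$. All profiles of an instance have the same $\ell_1$ norm, so $\Gamma$ is finite. Both $\fr$ and $\spl$ are continuous in the workloads, so the supremum may be restricted to positive workloads and, by scaling, to integer ones.

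\begin{observation}[Quantile plans]\label{obs:quantile}
If $x$ is a fractional plan and $0<\theta\le1$, then $f_\theta(v)=\min\{t:X_v(t)\ge\theta\}$ is a plan, and $f_\theta(v)$ is nondecreasing in $\theta$.
\end{observation}

Indeed, $f_\theta(v)\in\supp x_v$, and \eqref{eq:lp} gives $X_u(f_\theta(v)-1)\ge\theta$ for every arc $(u,v)$.

\section{One relaxation governs every balance objective}\label{sec:generic}

\subsection{Rounding}

\begin{proposition}\label{prop:round}
For every fixed $\eps>0$, \textsc{Balance}$(\Phi,\mathcal O)$ has a polynomial-time $(\Gamma(\Phi,\mathcal O)+\eps)$-approximation.
\end{proposition}

\begin{proof}
A fixed norm can be approximated within any factor greater than one by a rational polyhedral norm, so assume that $\Phi$ is such a norm. Let $W=\sum_v\|w(v)\|_1$. Then $\opt(I)=\Omega(W)$, where implicit constants depend only on $B$, $D$, and $\Phi$. Fix a small $\eta>0$ with $1/\eta$ an integer.

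\emph{Discretization.} Call $v$ \emph{heavy} if $\|w(v)\|_1>\eta W$. Try all of the at most $B^{1/\eta}$ placements of the heavy courses, and solve the relaxation for each. The best solution $x$ satisfies $\Phi(L(x))\le\opt(I)$ and gives every heavy course a point mass.

Define $\hat x$ by $\hat X_v(t)=\eta\lfloor X_v(t)/\eta\rfloor$. This preserves \eqref{eq:lp}, does not enlarge supports, and gives $\|L(\hat x)-L(x)\|_1\le B\eta W$. Call $\hat x_v$ the \emph{type} of $v$. The number of types is bounded by a constant.

\emph{Completion.} Add courses $z_1,\dots,z_B$ with zero workload and offering set $[B]$, and let the type of $z_t$ be the point mass at $t$. Form $I^*$ by inserting the arc $(u,v)$ whenever the types of $u$ and $v$ satisfy \eqref{eq:lp}. The mean of the type increases along each arc, so $I^*$ is acyclic. It contains every arc of $I$, and $\hat x$ is a fractional plan for it. Hence
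\[
\spl(I^*)\le\Gamma\cdot\Phi(L(\hat x)).
\]
Every split plan of $I^*$ puts $z_t$ in term $t$. The arcs from $z_{t-1}$ and to $z_{t+1}$, where these courses exist, then force every course of the same type into term $t$. In particular, no heavy course is divided.

\emph{Optimization.} Given a split plan of $I^*$, let $S_\tau$ be the union of the supports of the courses of type $\tau$. Arcs depend only on types, so $\max S_\tau<\min S_{\tau'}$ whenever there are arcs from $\tau$ to $\tau'$. Conversely, for any family $(S_\tau)$ with this property, arbitrary distributions on the sets $S_{\hat x_v}\cap O(v)$ form a split plan. There are constantly many families, and one linear program for each yields an optimal split plan $y$.

For the family that gave $y$, pass to a vertex of the polytope of distributions with profile $L(y)$. That polytope has one equation per course and $BD$ further equations, so at most $BD$ courses are divided. None is heavy. Move each to one term of its support. The result is a plan $f$ of $I$ with $\|L(f)-L(y)\|_1\le2BD\eta W$. Thus $\Phi(L(f))\le\Gamma\cdot\opt(I)+O(\eta W)$, and a small enough $\eta$ gives the claim.
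\end{proof}

\subsection{Every gap instance gives a reduction}

The next lemma also allows a longer horizon $B'$, which we use only when offerings are unrestricted.

\begin{lemma}[Substitution]\label{lem:subst}
Fix an instance $I$ with positive integer workloads, a $B$-term fractional plan $x$ of $I$, an integer $B'\ge B$, and $\gamma>0$. For suitable $p,Q$ and all sufficiently small $\delta$, there is a polynomial-time map from inputs of \textsc{Layered}$(p,Q,\delta)$ to instances $J$ that have a $B$-term plan, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item in the yes case, some $B$-term plan $f$ of $J$ satisfies $\|L(f)/N-L(x)\|_1\le\gamma$;
\item in the no case, for every $B'$-term plan $g$ of $J$ there is a $B'$-term split plan $y$ of $I$ with $\|L(g)/N-L(y)\|_1\le\gamma$.
\end{enumerate}
If $D=1$, then $J$ can be taken to have unit credits.
\end{lemma}

\begin{proof}
Number the courses of $I$ as $1,\dots,p$ in topological order; if there is only one, use two layers and ignore the second. For every vertex of $U_i$ create a copy of course $i$, with the same workload and offering set. If $D=1$, create $w(i)$ unit-credit copies instead. For each arc $(i,j)$ of $I$, and all $a\in U_i$ and $b\in U_j$ joined by a directed path in the layered graph, make every copy at $a$ a prerequisite of every copy at $b$. Any plan of $I$ gives a plan of $J$.

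\emph{Yes case.} Put the copies at $a\in U_i$ in term $f_{\lambda(a)/Q}(i)$. Labels do not decrease along paths, so this is a plan by Observation~\ref{obs:quantile}. For a uniformly distributed label, the term has cumulative distribution $\lfloor QX_i(t)\rfloor/Q$. The actual label distribution is within $2\delta$ of uniform in $\ell_1$. Hence the distribution of terms on $U_i$ is within $B/Q+2\delta$ of $x_i$.

\emph{No case.} Assume $\delta<1/(2B')$. Call a term \emph{popular} for $i$ if $g$ puts at least a $\delta$ fraction of the copies of $i$ there. At least $\delta N$ vertices of $U_i$ then have a copy in that term.

A set of at least $\delta N$ vertices reaches all but fewer than $\delta N$ vertices of the next layer, and by induction of every later layer. So if $(i,j)$ is an arc of $I$, $s$ is popular for $i$, and $t$ is popular for $j$, then some course in term $s$ is a prerequisite of some course in term $t$. Therefore $s<t$.

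Let $y_i$ be the distribution of the terms of the copies of $i$, conditioned on popularity. We have shown that $y$ is a split plan. Conditioning changes each distribution by at most $2B'\delta$ in $\ell_1$.

In both cases the error in the profile is at most the error per course times $\sum_i\|w(i)\|_1$. It is at most $\gamma$ for large $Q$ and small $\delta$.
\end{proof}

\begin{theorem}[The gap is the threshold]\label{thm:generic}
Under Hypothesis~\ref{hyp}, \textsc{Balance}$(\Phi,\mathcal O)$ has threshold $\Gamma(\Phi,\mathcal O)$ for all fixed $B$, $D$, $\Phi$, and $\mathcal O$. For $D=1$ the hardness holds with unit credits.
\end{theorem}

\begin{proof}
The algorithm is Proposition~\ref{prop:round}. Given $1\le\alpha<\Gamma$, choose $I$ with positive integer workloads and $\spl(I)>\alpha\,\fr(I)$. Apply Lemma~\ref{lem:subst} to an optimal fractional plan, with $B'=B$. Then $\opt(J)/N$ is at most $\fr(I)+O(\gamma)$ in the yes case and at least $\spl(I)-O(\gamma)$ in the no case. For small $\gamma$, an $\alpha$-approximation separates the two.
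\end{proof}

\section{The peak load at every horizon}\label{sec:peak}

In this section $D=1$, offerings are unrestricted, and $\Phi$ is the maximum norm. Write $\Gamma_B$ for the gap. Put
\[
k=\lceil\sqrt B\rceil,\qquad e=k^2-B,\qquad
\rho_B=\begin{cases}k-1+\dfrac1{e+1}&\text{if }e<k,\\[6pt] k-1&\text{if }e\ge k.\end{cases}
\]
The first values are as follows.
\begin{center}
\begin{tabular}{l*{12}{c}}
\toprule
$B$ & 1--2 & 3 & 4--6 & 7 & 8 & 9--12 & 13 & 14 & 15 & 16--20 & 21 & 22\\
\midrule
$\rho_B$ & 1 & $3/2$ & 2 & $7/3$ & $5/2$ & 3 & $13/4$ & $10/3$ & $7/2$ & 4 & $21/5$ & $17/4$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A single chain attains the gap}

\begin{lemma}\label{lem:lower}
$\Gamma_B\ge\rho_B$.
\end{lemma}

\begin{proof}
The claim is trivial for $B\le2$. Suppose first that $e<k$, and put $\beta=1/(e+1)$. Take a chain of $B-k+1$ courses. Give credit $k-1+\beta$ to the courses at positions $s_1,\dots,s_k$ and zero to the others, where $s_1=1$, and $s_{i+1}-s_i$ equals $k-1$ for $i\le e$ and $k$ for $i>e$. Then $s_k=B-k+1$.

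Let $j_i=\min\{i-1,e\}$. Distribute the credit of course $s_i$ over the $k$ terms $s_i,\dots,s_i+k-1$ in the amounts
\[
1-j_i\beta,\quad \underbrace{1,\ \dots,\ 1}_{k-2},\quad (j_i+1)\beta .
\]
Give each other course the distribution of its predecessor, shifted by one term. The offset of a course from its position is stochastically nondecreasing along the chain, which is condition \eqref{eq:lp}.

Two courses of positive credit share a term only if they are $s_i$ and $s_{i+1}$ with $i\le e$. They contribute $i\beta$ and $1-i\beta$ to it. So the fractional peak is $1$.

In a split plan the $B-k+1$ supports are disjoint, so at most $k-1$ courses are divided. One of the $k$ courses of positive credit therefore lies in a single term, and the peak is at least $k-1+\beta$.

If $e\ge k$, use the construction for $(k-1)^2$ terms and append $B-(k-1)^2$ courses of zero credit to the chain. The number of spare terms is unchanged, so the same argument gives $k-1$.
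\end{proof}

\subsection{No instance has a larger gap}

We use earliest-deadline scheduling, that is, the level rule of \citet{hu1961}, with ties broken by a key read from the fractional plan.

\begin{lemma}\label{lem:upper}
$\Gamma_B\le\rho_B$.
\end{lemma}

\begin{proof}
Let $r_v$ be the number of courses on a longest path ending at $v$, and let $B+1-d_v$ be the number on a longest path starting at $v$. Both $r$ and $d$ are plans. Every plan puts $v$ in its \emph{window} $[r_v,d_v]$. By Observation~\ref{obs:quantile}, so does every fractional plan.

Let $x$ be a fractional plan. By continuity we may assume that all credits are positive. Mixing $x$ with arbitrarily small multiples of $r$ and $d$, we may also assume $x_v(r_v),x_v(d_v)>0$. Scale the credits so that $x$ has peak $1$. Then
\begin{equation}\label{eq:window}
\text{courses whose windows lie within a set of $j$ terms have total credit at most $j$.}
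\end{equation}
Fix $\alpha>\rho_B$. It suffices to construct a split plan of peak at most $\alpha$.

\emph{The procedure.} The \emph{key} of $v$ is
\[
q_v=\frac{x_v(d_v)}{x_v(r_v)+x_v(d_v)}.
\]
A course is \emph{available} in term $t$ if it is not finished before $t$ but all its predecessors are. In each term, sort the available courses in increasing lexicographic order of $(d_v,r_v,q_v)$. Process their remaining credit in that order, up to a total of $\alpha$. Call the term \emph{full} if some available credit remains. If every $v$ is finished by term $d_v$, we have the required split plan.

Let $\ell(t)$ be $t$ minus the number of full terms before $t$. Then
\begin{equation}\label{eq:delay}
\text{every course with $r_v<\ell(t)$ is finished before term $t$.}
\end{equation}
This follows by induction. If $t$ is full, then $\ell(t+1)=\ell(t)$. Otherwise every unfinished course with $r_v=\ell(t)$ is available in term $t$ and is finished there.

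\emph{Counting full terms.} Suppose that a deadline $d_v$ is missed, and let $t^*$ be the smallest missed deadline. The unfinished courses with deadline $t^*$ are available in term $t^*$ and come first in the order, so their remaining credit exceeds $\alpha$. Let $t_1<\dots<t_K=t^*$ be the full terms up to $t^*$.

By \eqref{eq:delay}, the windows of those courses lie in $[t^*-K+1,t^*]$. Thus \eqref{eq:window} gives $\alpha<K$. The total credit exceeds $K\alpha$ and is at most $B$. Since $\alpha>k-1$, we obtain
\[
K\ge k,\qquad K\alpha<B.
\]
If $e\ge k$, this contradicts $B\le k(k-1)$. If $e=0$, it contradicts $\alpha>k$. So $1\le e<k$. Then $(k+1)\alpha>k^2-1\ge B$, and hence $K=k\ge2$.

For $t\le t^*$, the \emph{frame} of $t$ is the interval $[\ell(t),E(t)]$ with $E(t)=\ell(t)+k-1$. An available course is \emph{urgent} at $t$ if $d_v<E(t)$, and \emph{critical} at $t$ if its window equals the frame. Urgent courses come first in the order, followed by critical courses in order of key. By \eqref{eq:window} and \eqref{eq:delay} the urgent courses have total credit at most $k-1<\alpha$, so all of them are finished in term $t$.

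\emph{Claim 1: a course $v$ that is urgent at $t$ has $r_v\ge t$.} This is clear for $t=1$. For $t>1$, the course was not available in term $t-1$. Had it been, it would have been finished, either because $t-1$ was not full or because $E(t-1)=E(t)$ made it urgent then. So some predecessor $u$ of $v$ was finished in term $t-1$. It has $d_u\le d_v-1<E(t-1)$, so it was urgent. By induction $r_v\ge r_u+1\ge t$.

\emph{Claim 2: if $i<k$ and $v$ is critical at $t_{i+1}$, then some course $u$ with $q_u\le q_v$ is critical at $t_i$ and is left unfinished there.} Suppose that $v$ is critical at a term $t$ with $t_i+1<t\le t_{i+1}$. Term $t-1$ is not full, so $v$ was not available then, and some predecessor $u$ was finished in that term. By \eqref{eq:delay}, $r_u=r_v-1=\ell(t-1)$. A full term precedes $t-1$, so $r_u<t-1$, and $u$ was not urgent by Claim~1. Hence $d_u=d_v-1=E(t-1)$, and $u$ was critical. Condition \eqref{eq:lp} now gives
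\[
x_v(r_v)\le x_u(r_u),\qquad x_v(d_v)\ge x_u(d_u),
\]
so $q_u\le q_v$. Repeating this step, we reach a course that is critical at $t_i+1$. The frames of $t_i$ and $t_i+1$ coincide, so by \eqref{eq:delay} this course was already available at $t_i$. This proves the claim.

Some course is critical at $t_k$, because the unfinished courses with deadline $t_k=E(t_k)$ have credit greater than $k-1$. By Claim~2, a critical course is left unfinished at every $t_i$ with $i<k$. Let $\theta_i$ be the least key of such a course. Only urgent courses and critical courses of key at most $\theta_i$ are processed at $t_i$. Every course that is critical at $t_{i+1}$ has key at least $\theta_i$.

\emph{A monotone ratio.} For $i\in[k]$ let $c_i(v)$ be the credit of $v$ processed in term $t_i$, and put $P_i(t)=\sum_vc_i(v)x_v(t)$. The function $P_i$ has total $\alpha$ and is supported in the frame of $t_i$. Moreover $\sum_iP_i(t)\le1$ for every $t$.

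Let $a_i$ and $b_i$ be the values of $P_i$ in the first and last terms of that frame, and put $\beta=\alpha-k+1$. The other $k-2$ terms carry at most $k-2$, so $a_i+b_i\ge1+\beta$. Define $\mu_i=b_i/(a_i+b_i)$. Then
\begin{equation}\label{eq:ends}
(1+\beta)\mu_i\le b_i\le1,\qquad (1+\beta)(1-\mu_i)\le a_i\le1 .
\end{equation}

Let $i<k$. Only critical courses contribute to $b_i$, and their keys are at most $\theta_i$. Thus $\mu_i\le\theta_i$. Likewise only critical courses contribute to $a_{i+1}$. For $i+1<k$ this is Claim~1, and for $i+1=k$ it holds because every processed course has deadline $E(t_k)$. Their keys are at least $\theta_i$, so $\mu_{i+1}\ge\theta_i$. Hence $\mu_1\le\dots\le\mu_k$.

\emph{Overlapping frames.} The frames of $t_1,\dots,t_k$ are windows of courses, so they lie in $[B]$. Their left ends are nondecreasing. Two of them cannot share two terms, since their union would then have at most $2k-2<2\alpha$ terms. So $\ell(t_{i+1})-\ell(t_i)\ge k-1$.

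These $k-1$ differences sum to at most $B-k=k(k-1)-e$, so at least $e$ of them equal $k-1$. For each such $i$ the two frames share a term, and $b_i+a_{i+1}\le1$. By \eqref{eq:ends},
\[
\mu_{i+1}-\mu_i\ge\frac{\beta}{1+\beta}.
\]
Also by \eqref{eq:ends}, $\mu_1\ge\beta/(1+\beta)$ and $\mu_k\le1/(1+\beta)$. Together these give $(e+1)\beta\le1$, which contradicts $\alpha>\rho_B$.
\end{proof}

\begin{theorem}[Peak threshold]\label{thm:peak}
For every fixed $B$ and $\eps>0$, conjunctive \textsc{Peak}$_B$ has a polynomial-time $(\rho_B+\eps)$-approximation. Under Hypothesis~\ref{hyp} its threshold is $\rho_B$, already for unit credits.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\Gamma_B=\rho_B$. Apply Proposition~\ref{prop:round} and Theorem~\ref{thm:generic}.
\end{proof}

\section{Time to degree}\label{sec:time}

\subsection{Unit credits}

The same tools extend the gap of three against four terms \citep{lenstra1978} to every horizon, with a matching algorithm.

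\begin{proposition}\label{prop:terms}
Fix $B\ge3$, and consider conjunctive curricula with unit credits and $\kappa$ in the input. If $\ttd\le B$, a plan of peak at most $\kappa$ with $2B-2$ terms can be found in polynomial time. Under Hypothesis~\ref{hyp} it is NP-hard to distinguish $\ttd\le B$ from $\ttd\ge2B-2$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Run the procedure of Lemma~\ref{lem:upper} without scaling, with $\alpha=\kappa$ and arbitrary keys. It processes whole courses, and \eqref{eq:delay} still holds. Suppose that some $v$ is unfinished after term $d_v+B-2$, and let $t$ be the least such term. More than $\kappa$ courses with $d_v=t-B+2$ are then unfinished when term $t$ begins.

If there are $K$ full terms up to $t$, then $K\kappa<|V|\le B\kappa$, so $K\le B-1$. By \eqref{eq:delay} these courses have $r_v\ge t-K+1\ge d_v$. Every $B$-term plan therefore puts all of them in one term, which contradicts $\ttd\le B$.

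\emph{Lower bound.} Take a chain of $B-1$ courses of credit $B$. Set $x_i(i)=(B-i)/B$ and $x_i(i+1)=i/B$. This is a fractional plan of peak $B-1$. A split plan with $2B-3$ terms leaves some course undivided, so its peak is at least $B$. Apply Lemma~\ref{lem:subst} with $B'=2B-3$ and $\gamma=1/3$, and set $\kappa=\lfloor(B-\frac12)N\rfloor$.
\end{proof}

\subsection{Arbitrary credits}

The \emph{size} of a course is $w(v)/\kappa$. A size $z\in(0,1]$ has \emph{class} $j=\lfloor1/z\rfloor$, \emph{bonus} $1/(j(j+1))$, and \emph{weight} $\omega(z)=z+1/(j(j+1))$. Since $1/(j+1)<z\le1/j$,
\begin{equation}\label{eq:bonus}
\frac z{j+1}\le\frac1{j(j+1)}\le\frac zj,\qquad \omega(z)\ge\frac1j .
\end{equation}
We extend $\omega$ additively to lists. Part (a) below is known \citep{gw1993}; we include the short proof.

\begin{lemma}\label{lem:ffd}
\textup{(a)} A list of total size at most $1$ has weight at most $\Pi_\infty$.
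\textup{(b)} First Fit Decreasing packs any list $S$ into at most $\omega(S)+1$ unit bins.
\end{lemma}

\begin{proof}
(a) Sort the sizes as $z_1\ge z_2\ge\cdots$, and let $i$ be the first index at which $z_i\le1/\sigma_i$ or the list has ended. For $m<i$ we have $1/\sigma_m<z_m\le1/(\sigma_m-1)$, so $z_m$ has bonus $1/(\sigma_{m+1}-1)$. The remaining items have class at least $\sigma_i$ and total size at most $1/(\sigma_i-1)$. By \eqref{eq:bonus} their total bonus is at most $1/(\sigma_{i+1}-1)$. The weight is therefore at most $1+\sum_{m\le i}1/(\sigma_{m+1}-1)\le\Pi_\infty$.

(b) Suppose that $m$ bins are used. Delete all items that come after the first item of the last bin; this does not increase the weight. Let $c_1\le\dots\le c_m=j$ be the classes of the first items of the bins. The last bin has weight at least $1/j$, and every other bin has size greater than $1-1/j$.

Consider a bin $i<m$. If $c_i=1$, its weight is at least $1$. If $c_i=c_{i+1}$, then it held $c_i$ items of class $c_i$ when bin $i+1$ was opened, so again its weight is at least $1$.

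Otherwise $c=c_{i+1}\ge3$ and $c>c_i$. Each value of $c$ arises in this way for at most one $i$. When bin $i+1$ was opened, bin $i$ held items of class at most $c$ and total size greater than $1-1/c$. By \eqref{eq:bonus} their bonus is at least $(c-1)/(c(c+1))\ge1/(c+3)$. So the weight of bin $i$ falls short of $1$ by at most $1/j-1/(c+3)$, which is positive only for $c\ge j-2$. The total shortfall is at most
\[
\frac1j\sum_{c=\max\{3,\,j-2\}}^{j}\frac{c+3-j}{c+3}.
\]
The sum is empty for $j\le2$, equals $1/2$ for $j=3$, equals $1/3+3/7$ for $j=4$, and is at most $1/6+2/7+3/8$ for $j\ge5$. It is always less than $1$. The last bin thus covers the shortfall, and $\omega(S)\ge m-1$.
\end{proof}

\begin{theorem}[Packing level by level]\label{thm:timealg}
For arbitrary prerequisites, with every course required, \textsc{Time-to-Degree} has a polynomial-time $(1+\Pi_\infty)$-approximation. For unit credits the same algorithm has ratio at most $2-1/\kappa$.
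\end{theorem}

\begin{proof}
We use the level function of \citet{turaev2026}: $h(v)=1+\max_A\min_{u\in A}h(u)$, where $A$ ranges over the clauses of $v$ and an empty maximum is $0$. By induction every plan has $f(v)\ge h(v)$, so $H=\max_vh(v)\le\ttd$.

Pack the levels $S_1,\dots,S_H$ one after another, each by First Fit Decreasing. Every clause of $v$ contains a course of smaller level, so this is a plan. By Lemma~\ref{lem:ffd} it has at most $\omega(V)+H\le(\Pi_\infty+1)\,\ttd$ terms. For unit credits it has $\sum_i\lceil|S_i|/\kappa\rceil\le|V|/\kappa+(1-1/\kappa)H$ terms, and $|V|/\kappa\le\ttd$.
\end{proof}

\begin{theorem}[Time threshold]\label{thm:timehard}
Under Hypothesis~\ref{hyp}, conjunctive \textsc{Time-to-Degree} has threshold $1+\Pi_\infty$.
\end{theorem}

\begin{proof}
Only the hardness remains. Fix $s$, $R$, $Q$, and a small $\delta\le Q^{-2}$. Take an input of \textsc{Layered}$(R(s+1),Q,\delta)$, and index its layers lexicographically by pairs $(j,i)$ with $0\le j<R$ and $i\in[s+1]$. Choose $\kappa,w_1,\dots,w_s$ by Observation~\ref{obs:sylvester} with $m=RN$.

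A vertex of layer $(j,i)$ becomes one course of credit $w_i$ if $i\le s$, and a chain of $N$ unit-credit courses if $i=s+1$. For each arc, the last course of its tail is a prerequisite of the first course of its head.

\emph{Yes case.} Each label occurs at most $b=\lceil N/Q+\delta N\rceil$ times in a layer. Divide time into blocks of $b$ terms. Assign a vertex of layer $(j,i)$ with label $\lambda$ to block
\[
j(Q+s)+i+\lambda-1 .
\]
For $i\le s$, put the courses with the same $j$, $i$, and $\lambda$ in distinct terms of that block. For $i=s+1$, run each chain without interruption from the start of that block. Since $Qb\ge N$, it ends by block $(j+1)(Q+s)+\lambda-1$.

Labels do not decrease along arcs, so all prerequisites hold. For fixed $i$, distinct pairs $(j,\lambda)$ receive distinct blocks. A term therefore contains at most one course for each $i\le s$ and at most $RN$ chain courses, and these fit within $\kappa$. Hence $\ttd\le(R+1)(Q+s)b$.

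\emph{No case.} Take any plan of peak at most $\kappa$. For a layer $U$, let $a(U)$ be the first term by which at least $\delta N$ of its vertices have started. Let $z(U)$ be the last term such that at least $\delta N$ of its vertices end in that term or later. If $U'$ is the next layer, an arc joins the sets that define $z(U)$ and $a(U')$. So $z(U)<a(U')$.

More than $(1-2\delta)N$ vertices of $U$ both start and end within $[a(U),z(U)]$. This interval therefore has at least $(1-2\delta)N/(\sigma_i-1)$ terms if $i\le s$, and at least $N$ terms if $i=s+1$. The intervals are disjoint, so
\[
\ttd\ge(1-2\delta)RN\Big(1+\sum_{i\le s}\frac1{\sigma_i-1}\Big).
\]
Choose $s$, then $R$ and $Q$, and then $N$ sufficiently large. The ratio between the two cases comes arbitrarily close to $1+\Pi_\infty$.
\end{proof}

\section{Disjunction, and the table of thresholds}\label{sec:or}

This section does not use Hypothesis~\ref{hyp}. Take a hypergraph from Proposition~\ref{fact:cover}. A \emph{pool} is a set of $N$ courses, one for each vertex. A course is \emph{locked by} a pool if its clauses are the hyperedges, read in that pool. It can be taken exactly when the earlier courses of the pool form a vertex cover.

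\begin{theorem}[Disjunction makes the trivial ratio optimal]\label{thm:orpeak}
For arbitrary prerequisites, with every course required, \textsc{Peak}$_B$ has threshold $B$ for every fixed $B\ge2$, already for unit credits.
\end{theorem}

\begin{proof}
The level function $h$ is a $B$-term plan whenever one exists. Every peak lies between $w(V)/B$ and $w(V)$, where $w(V)$ is the total credit, so this plan is a $B$-approximation.

For the hardness, take a pool without prerequisites and a chain of $B-1$ courses whose first course is locked by the pool. All credits are $1$. In a $B$-term plan the chain occupies terms $2,\dots,B$, so the first term contains a cover. If there is a cover of size at most $\delta N$ with $\delta\le1/B$, the pool can be spread evenly, and the peak is at most $\lceil N/B\rceil+1$. In the other case the peak is at least $(1-\delta)N$.
\end{proof}

\begin{theorem}[Disjunction makes time hard at fixed capacity]\label{thm:ortime}
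Fix positive integers $w_0,\dots,w_s,\kappa$ with $s\ge1$ and $\sum_{i=0}^sw_i\le\kappa$. For arbitrary prerequisites, with every course required, these credit values, and this capacity, it is NP-hard to approximate \textsc{Time-to-Degree} within any fixed factor less than
\[
1+\sum_{i=1}^s\frac1{\lfloor\kappa/w_i\rfloor}.
\]
Consequently the threshold is $2-1/\kappa$ for unit credits and every fixed $\kappa\ge2$, and it is $1+\Pi_\infty$ for arbitrary credits and capacity.
\end{theorem}

\begin{proof}
Take pools $P_1,\dots,P_s$, where the courses of $P_i$ have credit $w_i$. The courses of $P_1$ have no prerequisites, and those of $P_{i+1}$ are locked by $P_i$. Add a chain of $N$ courses of credit $w_0$ whose first course is locked by $P_s$.

Suppose that there is a cover of size at most $\delta N$. Take it in each pool in turn, one course per term. Then run the chain, adding to each term one remaining course of each pool while any remain. This gives $\ttd\le(1+s\delta)N$.

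Suppose instead that every cover has size at least $(1-\delta)N$. In any plan, let $t_i$ be the first term after which the completed courses of $P_i$ form a cover, and put $t_0=0$. Those courses lie in terms $t_{i-1}+1,\dots,t_i$, so $t_i-t_{i-1}\ge(1-\delta)N/\lfloor\kappa/w_i\rfloor$. The chain needs $N$ further terms after $t_s$. Letting $\delta$ tend to zero proves the first assertion.

For unit credits take $s=\kappa-1$. For arbitrary credits take $w_0=1$, apply Observation~\ref{obs:sylvester} with $m=1$, and let $s$ grow. Theorem~\ref{thm:timealg} gives the matching algorithms.
\end{proof}

\begin{table}[htbp]
\centering
\caption{Approximation thresholds when every course is required. An asterisk marks a lower bound that assumes Hypothesis~\ref{hyp}}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
objective & conjunctive & with disjunction\\
\midrule
peak load, fixed $B\ge2$ & $\rho_B^{\,*}$ (Thm.~\ref{thm:peak}) & $B$ (Thm.~\ref{thm:orpeak})\\
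peak load, $B=8$ & $5/2^{\,*}$ & $8$\\
time, arbitrary credits & $2.691\ldots^{*}$ (Thm.~\ref{thm:timehard}) & $2.691\ldots$ (Thm.~\ref{thm:ortime})\\
time, unit credits, fixed $\kappa\ge2$ & $1$ (earlier work) & $2-1/\kappa$ (Thm.~\ref{thm:ortime})\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The duality of hardness under a capacity bound]
\citet{turaev2026} attribute the hardness of time to degree to capacity alone, because disjunction is harmless when capacity is unbounded. Table~\ref{tab:summary} shows that this reading does not extend to bounded capacity. For unit credits and fixed $\kappa\ge2$ the conjunctive problem is polynomial \citep{coffman1972,jansen2026}, whereas with disjunction it is NP-hard to improve on the ratio $2-1/\kappa$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the layered-graph hypothesis, the approximability of balancing a conjunctive curriculum over a fixed number of terms is determined by one linear relaxation, whatever norm measures the balance (Theorem~\ref{thm:generic}). For the peak load the threshold is the explicit number $\rho_B$ (Theorem~\ref{thm:peak}), and for time to degree it is $1+\Pi_\infty$ (Theorem~\ref{thm:timehard}). With disjunction, the thresholds in Table~\ref{tab:summary} need no hypothesis.

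These are worst-case statements about curricula without electives, and the hard instances for a fixed horizon have many courses per term. Theorem~\ref{thm:generic} reduces the threshold for other balance measures, such as the Euclidean norm, and for particular offering patterns to an extremal question about fractional and split plans. We have not evaluated those gaps.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[arXiv:2612.48269(2027)]{moldable2027}
The approximation threshold for moldable precedence scheduling. Preprint, arXiv:2612.48269, 2027.

\bibitem[Bansal and Khot(2009)]{bk2009}
N. Bansal and S. Khot. Optimal long code test with one free bit. In \emph{Proc. FOCS}, 2009.

\bibitem[Bazzi and Norouzi-Fard(2015)]{bn2015}
A. Bazzi and A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. In \emph{Proc. ESA}, 2015.

\bibitem[Bendotti et~al.(2024)]{bendotti2024}
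P. Bendotti, L. Brunod Indrigo, P. Chr\'etienne, and B. Escoffier. Resource leveling: Complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104, 2024.

\bibitem[Castro and Manzano(2001)]{castro2001}
C. Castro and S. Manzano. Variable and value ordering when solving balanced academic curriculum problems. In \emph{Proc. 6th Workshop of the ERCIM Working Group on Constraints}, 2001.

\bibitem[Coffman and Graham(1972)]{coffman1972}
E. G. Coffman and R. L. Graham. Optimal scheduling for two-processor systems. \emph{Acta Informatica}, 1:200--213, 1972.

\bibitem[Demeulemeester(1995)]{demeulemeester1995}
E. Demeulemeester. Minimizing resource availability costs in time-limited project networks. \emph{Management Science}, 41:1590--1598, 1995.

\bibitem[Dinur et~al.(2005)]{dgkr2005}
I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing}, 34:1129--1146, 2005.

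\bibitem[Galambos and Woeginger(1993)]{gw1993}
G. Galambos and G. J. Woeginger. Repacking helps in bounded space on-line bin-packing. \emph{Computing}, 49:329--338, 1993.

\bibitem[Garey et~al.(1976)]{ggjy1976}
M. R. Garey, R. L. Graham, D. S. Johnson, and A. C. Yao. Resource constrained scheduling as generalized bin packing. \emph{Journal of Combinatorial Theory, Series A}, 21:257--298, 1976.

\bibitem[Gillies and Liu(1995)]{gl1995}
D. W. Gillies and J. W.-S. Liu. Scheduling tasks with AND/OR precedence constraints. \emph{SIAM Journal on Computing}, 24:797--810, 1995.

\bibitem[Hu(1961)]{hu1961}
T. C. Hu. Parallel sequencing and assembly line problems. \emph{Operations Research}, 9:841--848, 1961.

\bibitem[Jansen(2026)]{jansen2026}
K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.

\bibitem[Kumar et~al.(2011)]{kmtv2011}
A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi. On LP-based approximability for strict CSPs. In \emph{Proc. SODA}, 2011.

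\bibitem[Lee and Lee(1985)]{leelee1985}
C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. \emph{Journal of the ACM}, 32:562--572, 1985.

\bibitem[Lenstra and Rinnooy Kan(1978)]{lenstra1978}
J. K. Lenstra and A. H. G. Rinnooy Kan. Complexity of scheduling under precedence constraints. \emph{Operations Research}, 26:22--35, 1978.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.

\bibitem[Raghavendra and Steurer(2009)]{rs2009}
P. Raghavendra and D. Steurer. How to round any CSP. In \emph{Proc. FOCS}, 2009.

\bibitem[Svensson(2011)]{svensson2011}
O. Svensson. Hardness of precedence constrained scheduling on identical machines. \emph{SIAM Journal on Computing}, 40:1258--1274, 2011.

\bibitem[Turaev et~al.(2026)]{turaev2026}
S. Turaev, M. John, and M. Awad. The plan language of a curriculum: A formal model and the complexity of degree planning. arXiv:2610.03392, 2026.

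\end{thebibliography}

\end{document}
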